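\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mX}{\mathsf m_X}
\newcommand{\MX}{\mathsf M_X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}

\title{Patch Attention Without Chaining:\\
A Short Proof of the Finite-Sample Prediction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The patch length of a linear attention forecaster determines a rank constraint on its coefficients. Chen, Chen, and Wang compare patch lengths through a finite-sample bound for rank-constrained least squares on overlapping windows of one Gaussian series. Their proof relies on generic chaining for suprema of chaos processes. We give an elementary proof. The theorem as stated follows from a difference of squares, the moment generating function of a chi-squared variable, and a union bound. One further lemma, proved by comparing two volumes, yields constants that stay bounded as the window and the horizon grow. This also removes a factor of the window length from the estimation term of the original proof.
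\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

Many attention-based forecasters cut a window of $L$ observations into $L/p$ patches of length $p$ \citep{nie2023}. \citet{chen2026} show that $m$ linear heads with input-independent attention weights express exactly those linear forecasts whose coefficients, arranged as an $(L/p)\times p$ matrix, have rank at most $m$. Training such a model is a nonconvex least-squares problem. Its examples overlap, its residuals are serially correlated, and its target may lie outside the fitted class.

The main statistical result of that paper, its Theorem~6, bounds the prediction error by an approximation term plus the dimension of the class divided by the sample size. The criterion for choosing $p$ is read off from this bound. While the structural results of the paper have short algebraic proofs, this theorem occupies its Appendix~E. The proof there establishes three events, for the curvature of the loss, for the score, and for the best approximant in the class. It uses the chaos-process theorem of \citet{krahmer2014}, Dudley's entropy integral, the covering bound of \citet{candes2011} for low-rank matrices, polarization, and the Hanson--Wright inequality.

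We work instead with one random object, the centered sample covariance of the target and the window, viewed as a bilinear form. Comparing two training losses reduces the theorem to two values of this form. At fixed arguments the form is a weighted sum of centered chi-squared variables, so its tail can be computed directly. It remains to make that tail bound uniform. A union bound over coordinates is enough for the theorem as stated. To obtain good constants we write a low-rank matrix as $UV^\top$. The two values are then multilinear in the factors, and a multilinear form stays above half its maximum on a fraction of its domain that is easy to bound from below.

The results are \textbf{(i)} a proof of the full theorem from two short lemmas, and \textbf{(ii)} from a third lemma, a version whose constants are, up to universal factors, never worse than those of the original proof and are bounded uniformly in the window length and the horizon. No concentration inequality or entropy estimate is imported.

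\paragraph{Related work.}
We know of no proof of the theorem other than that of \citet{chen2026}, but each of our steps has precedents. The closest to Lemma~\ref{lem:pair} is Proposition~2.4 of \citet{basu2015}, which controls sample covariances of Gaussian series through the spectral density, the Hanson--Wright inequality, and polarization. We keep the cross product intact and use the classical chi-squared calculation found in \citet{laurent2000}. Splitting the excess loss into a linear and a quadratic part is standard \citep{mendelson2015}. Nonasymptotic bounds for finite-window fits to Gaussian series were given by \citet{goldenshluger2001}, and \citet{lee2019} control autoregressive fits entry by entry. Combining a quadratic-form tail bound with a covering argument is common in system identification \citep{ziemann2023}, including for low-rank vector autoregressions \citep{yuksel2024}. Lemma~\ref{lem:volume} is a variant, for general norms, of Theorem~1 of \citet{tomioka2014}. In place of their nets we shrink the domain toward the maximizer, a device we take from the analysis of universal portfolios by \citet{blum1999}. Treating a low-rank matrix through its factors follows \citet{candes2011}. The uniform bound in Proposition~\ref{prop:nu} is of the type introduced by \citet{baxter1962}, and its proof adapts the finite-window projection argument of \citet{chen2026}.

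\section{RANK-CONSTRAINED FORECASTING UNDER A STATE-SPACE MODEL}
\label{sec:setup}

This section recalls the setting of \citet{chen2026} and records the two facts about it on which the proofs rest.

Let $(X_t)$ be the stationary scalar output of
\begin{equation}
 S_{t+1}=AS_t+\eta_{t+1},\qquad X_t=CS_t+\xi_t,
 \label{eq:ssm}
\end{equation}
where $A$ has spectral radius less than one, the noises $\eta_t\sim N(0,Q)$ and $\xi_t\sim N(0,R)$ are all independent, and $R>0$. The spectral density
\[
 f_X(\omega)=C(I-Ae^{-\mathrm i\omega})^{-1}Q(I-A^\top e^{\mathrm i\omega})^{-1}C^\top+R
\]
is continuous and at least $R$. Write $\mX$ and $\MX$ for its minimum and maximum, and put $\chi_X=\MX/\mX\ge1$. The variance of $\sum_tc_tX_t$ is $(2\pi)^{-1}\int_{-\pi}^{\pi}|\sum_tc_te^{\mathrm it\omega}|^2f_X(\omega)\,d\omega$. By Parseval's identity, every real square-summable sequence $(c_t)$ therefore satisfies
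\begin{equation}
 \mX\sum_tc_t^2\le\E\Big(\sum_tc_tX_t\Big)^2\le\MX\sum_tc_t^2.
 \label{eq:spectral}
\end{equation}

The task is to predict $X_{t+H}$, with $H\ge1$, from $x_t=(X_t,\ldots,X_{t-L+1})^\top$. Let $b^\circ\in\R^L$ give the best linear prediction, let $R_0$ be its mean squared error, and set $\|v\|_\Gamma^2=\E(v^\top x_t)^2$. The residual of $b^\circ$ is orthogonal to $x_t$, so
\begin{equation}
 \E(X_{t+H}-b^\top x_t)^2=R_0+\|b-b^\circ\|_\Gamma^2
 \qquad\text{for all }b\in\R^L.
 \label{eq:risk}
\end{equation}

For a divisor $p$ of $L$, put $N=L/p$. We identify a matrix $B\in\R^{N\times p}$ with the vector $b\in\R^L$ given by $b_{jp+s}=B[j,s]$ for $0\le j<N$ and $0\le s<p$. Then $\|B\|_\Fr=\|b\|_2$, and $b^\circ$ is the matrix called $B_p^\circ$ by \citet{chen2026}. For $m\ge1$, the matrices of rank at most $m$ form a closed set $\mathcal M_m(p)\subseteq\R^L$. Its approximation error and dimension are
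\[
 A_m(p)=\min_{b\in\mathcal M_m(p)}\|b-b^\circ\|_\Gamma^2,
 \qquad
 d_m(p)=h(N+p-h),\quad h=\min\{m,N,p\}.
\]
In particular $d_m(p)=L$ when $m\ge\min\{N,p\}$. Since $1\le h\le(N+p)/2$,
\begin{equation}
 d_m(p)\ge h(N+p)/2\ge\sqrt L.
 \label{eq:dimension}
\end{equation}
The estimator minimizes the training loss on $n$ consecutive windows:
\begin{equation}
 \widehat b_p\in\operatorname*{arg\,min}_{b\in\mathcal M_m(p)}\widehat R(b),
 \qquad
 \widehat R(b)=\frac1n\sum_{t=1}^n(X_{t+H}-b^\top x_t)^2.
 \label{eq:fit}
\end{equation}

\section{THE PREDICTION BOUND AND ITS CONSTANTS}
\label{sec:results}

We first state the theorem in its original form and then make its constants explicit.

\subsection{The Bound of Chen, Chen, and Wang}

\begin{theorem}[Finite-sample prediction bound; \citealp{chen2026}, Theorem~6]
\label{thm:main}
There are $C_0,C_1,C_2>0$, determined by the model \eqref{eq:ssm}, $H$, and $L$, with the following property. Let $m\ge1$, let $\mathcal P_L$ be a nonempty set of divisors of $L$, let $0<\delta<1$, and put
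\[
 k_p=d_m(p)+m\log\frac{12|\mathcal P_L|}{\delta}.
\]
If $n\ge C_0L\max_{p\in\mathcal P_L}k_p$, then, on an event of probability at least $1-\delta$,
\begin{equation}
 \|\widehat b_p-b^\circ\|_\Gamma^2\le C_1A_m(p)+C_2\frac{k_p}{n}
 \label{eq:main}
\end{equation}
for all $p\in\mathcal P_L$ and all global minimizers in \eqref{eq:fit}.
\end{theorem}

Appendix~\ref{app:main} contains the proof. It uses the freedom to let the constants depend on $L$, and it needs no property of low-rank matrices. The rank matters when one asks how the constants grow with $L$.

\subsection{Constants That Do Not Grow with the Window}

Let $\nu=1+\|b^\circ\|_1$ be the $\ell_1$ norm of the filter that produces the optimal forecast error.

\begin{theorem}[Explicit constants]
\label{thm:explicit}
Fix $m\ge1$, a divisor $p$ of $L$, and $0<\delta<1$, and put $k=d_m(p)+\log(4/\delta)$. If $n\ge7200\,\chi_X^2Lk$, then, with probability at least $1-\delta$, every global minimizer in \eqref{eq:fit} satisfies
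\begin{equation}
 \|\widehat b_p-b^\circ\|_\Gamma^2\le18A_m(p)+14400\,\chi_X\MX\nu^2\,\frac kn.
 \label{eq:explicit}
\end{equation}
Consequently, Theorem~\ref{thm:main} holds with $C_0=7200\,\chi_X^2$, $C_1=18$, and $C_2=14400\,\chi_X\MX\nu^2$.
\end{theorem}

\begin{proposition}[Size of the optimal filter]
\label{prop:nu}
We have $\nu^2\le(L+1)\chi_X$. Moreover, for a fixed model \eqref{eq:ssm}, $\nu$ is bounded uniformly in $H$ and $L$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:explicit}. Together they show that $C_0$, $C_1$, and $C_2$ can be chosen to depend on the model alone.

\subsection{Comparison and Scope}

The proof of \citet[Appendix~E]{chen2026} gives $C_0$ of order $\chi_X^2$, $C_1=2+64\chi_X$, and $C_2$ of order at least $\chi_X^2\MX L$. By the first part of Proposition~\ref{prop:nu}, the constants of Theorem~\ref{thm:explicit} are no larger, up to universal factors. Their appendix also states the bound simultaneously over a finite family of triples $(p,m,H)$. That version follows from Theorem~\ref{thm:explicit} on dividing $\delta$ by the number of triples.

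By the second part of Proposition~\ref{prop:nu}, the factor $L$ in $C_2$ is unnecessary. For a fixed model and confidence level, the estimation term at the balanced patch length $p=\sqrt L$ is thus $O(m\sqrt L/n)$, where the original constants give $O(mL^{3/2}/n)$. The patch-selection results of \citet{chen2026} use only the form of \eqref{eq:main}, so they hold with the new constants.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:explicit} apply to every centered stationary Gaussian series that satisfies \eqref{eq:spectral}. Like the original, they concern global minimizers and keep a factor $L$ in the required sample size. We have not optimized the numerical constants.

\section{CONCLUSION}
\label{sec:conclusion}

The prediction bound behind patch selection follows from one algebraic inequality and one chi-squared tail estimate. A volume comparison in the factors of a low-rank matrix takes the place of chaining and gives the rate $d_m(p)/n$ with a constant free of the window length. We leave open how far the sample-size requirement can be lowered.

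\appendix

\section{GUIDE AND NOTATION}
\label{app:guide}

Appendix~\ref{app:main} proves a deterministic lemma and a tail bound, and deduces Theorem~\ref{thm:main}. Appendix~\ref{app:explicit} adds the volume comparison and proves Theorem~\ref{thm:explicit} and Proposition~\ref{prop:nu}.

Stack the target and the window as $w_t=(X_{t+H},x_t^\top)^\top\in\R^{L+1}$. Let $e$ be the first coordinate vector, and regard $\R^L$ as the subspace of $\R^{L+1}$ orthogonal to $e$. The forecast error of $b\in\R^L$ is then $(e-b)^\top w_t$, and $\nu=\|e-b^\circ\|_1$. Define the symmetric bilinear form
\[
 W(c,v)=\frac1n\sum_{t=1}^n\big\{(c^\top w_t)(v^\top w_t)-\E[(c^\top w_t)(v^\top w_t)]\big\},
 \qquad c,v\in\R^{L+1}.
\]
By \eqref{eq:risk}, the training loss of every $b\in\R^L$ is
\begin{equation}
 \widehat R(b)=R_0+\|b-b^\circ\|_\Gamma^2+W(e-b,e-b).
 \label{eq:loss}
\end{equation}
We repeatedly use $\|v\|_1\le\sqrt L\,\|v\|_2$ for $v\in\R^L$.

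\section{PROOF OF THE PREDICTION BOUND}
\label{app:main}

\subsection{Comparing two training losses}

We expand the loss around the competitor $b$ instead of around $b^\circ$. The competitor then needs no concentration event of its own.

\begin{lemma}[Difference of squares]
\label{lem:compare}
Let $\widehat b,b\in\R^L$ satisfy $\widehat R(\widehat b)\le\widehat R(b)$, and put $a=e-b$ and $\Delta=\widehat b-b$. Suppose that, for some $0\le\tau\le\mX/(3\sqrt L)$,
\begin{equation}
 |W(a,\Delta)|\le\tau\|a\|_1\|\Delta\|_2,
 \qquad
 |W(\Delta,\Delta)|\le\tau\sqrt L\,\|\Delta\|_2^2.
 \label{eq:two-values}
\end{equation}
Then $\|\widehat b-b^\circ\|_\Gamma^2\le18\|b-b^\circ\|_\Gamma^2+18\tau^2\nu^2/\mX$.
\end{lemma}

\begin{proof}
Write $y=\|\widehat b-b^\circ\|_\Gamma$ and $z=\|b-b^\circ\|_\Gamma$. We may assume $y>0$. Since $e-\widehat b=a-\Delta$, Equations \eqref{eq:loss} and \eqref{eq:two-values} give
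\[
 y^2-z^2\le2W(a,\Delta)-W(\Delta,\Delta)
 \le\tau\big(2\|a\|_1+\sqrt L\,\|\Delta\|_2\big)\|\Delta\|_2.
\]
By \eqref{eq:spectral} and the triangle inequality, $\|\Delta\|_2\le(y+z)/\sqrt{\mX}$ and $\|a\|_1\le\nu+\|b-b^\circ\|_1\le\nu+z\sqrt{L/\mX}$. Substitute these bounds and divide by $y+z$:
\[
 y-z\le\frac{2\tau\nu}{\sqrt{\mX}}+\frac{\tau\sqrt L}{\mX}(y+3z)
 \le\frac{2\tau\nu}{\sqrt{\mX}}+\frac y3+z.
\]
Hence $y\le3z+3\tau\nu/\sqrt{\mX}$, and squaring proves the claim.
\end{proof}

\subsection{One pair of filters}

The next bound measures the two arguments of $W$ in different norms. As a result, $L$ restricts the range of $\epsilon$ but does not appear in the exponent.

\begin{lemma}[Pointwise tail bound]
\label{lem:pair}
Fix $c\in\R^{L+1}$ and $v\in\R^L$ with $\|c\|_1\le1$ and $\|v\|_2\le1$. For $0<\epsilon\le1/\sqrt L$,
\[
 \Pr\{|W(c,v)|>\epsilon\MX\}\le2\exp(-n\epsilon^2/8).
\]
\end{lemma}

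\begin{proof}
Rescale the series so that $\MX=1$. The observations in $w_1,\ldots,w_n$ are a linear image of a standard Gaussian vector $g$. Thus $(u^\top w_t)_{t=1}^n=T_ug$ for a deterministic matrix $T_u$ that is linear in $u\in\R^{L+1}$. When $u$ is a coordinate vector, $T_uT_u^\top$ is the covariance matrix of $n$ consecutive observations, so $\|T_u\|_\op\le1$ by \eqref{eq:spectral}. By linearity, $\|T_u\|_\op\le\|u\|_1$ for all $u$. Therefore
\[
 \|T_c\|_\op\le1,\qquad\|T_v\|_\op\le\sqrt L,\qquad
 \|T_v\|_\Fr^2=n\|v\|_\Gamma^2\le n.
\]
The eigenvalues $\lambda_i$ of the symmetric part of $T_c^\top T_v$ hence satisfy $|\lambda_i|\le\sqrt L$ and $\sum_i\lambda_i^2\le n$. The variable $Y=nW(c,v)$ is $g^\top T_c^\top T_vg$ minus its mean. Diagonalizing gives $Y=\sum_i\lambda_i(\zeta_i^2-1)$ with independent standard Gaussians $\zeta_i$. For $|s|\le1/4$,
\[
 \log\E\exp\{s(\zeta_i^2-1)\}=-s-\tfrac12\log(1-2s)
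 =\sum_{j\ge2}\frac{(2s)^j}{2j}\le\frac{s^2}{1-2|s|}\le2s^2.
\]
Taking $s=\pm\epsilon\lambda_i/4$ and summing over $i$ gives $\E\exp(\pm\epsilon Y/4)\le\exp(n\epsilon^2/8)$. By Markov's inequality, $\Pr\{\pm Y>n\epsilon\}\le\exp(n\epsilon^2/8-n\epsilon^2/4)$ for each sign.
\end{proof}

\subsection{A union bound over coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=\log\{2L(L+1)/\delta\}$, $\epsilon=\sqrt{8\theta/n}$, and $\tau=\epsilon\MX\sqrt L$. By \eqref{eq:dimension} and $\log L\le\sqrt L$, we have $\theta\le2\log L+\log(4/\delta)\le2k_p$ for every $p$. Take $C_0=144\chi_X^2L$. The condition on $n$ then gives $\epsilon\le1/(3\chi_XL)$, so $\epsilon\le1/\sqrt L$ and $\tau\le\mX/(3\sqrt L)$.

Apply Lemma~\ref{lem:pair} to the $L(L+1)$ pairs of coordinate vectors and expand by bilinearity. With probability at least $1-\delta$,
\[
 |W(c,v)|\le\epsilon\MX\|c\|_1\|v\|_1\le\tau\|c\|_1\|v\|_2
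 \qquad\text{for all }c\in\R^{L+1},\ v\in\R^L.
\]
On this event \eqref{eq:two-values} holds for all $a$ and $\Delta$. For each $p$, use Lemma~\ref{lem:compare} with $\widehat b=\widehat b_p$ and with $b\in\mathcal M_m(p)$ attaining $A_m(p)$. Since $\tau^2\le16\MX^2Lk_p/n$, we obtain \eqref{eq:main} with $C_1=18$ and $C_2=288\chi_X\MX\nu^2L$.
\end{proof}

\section{PROOF OF THE EXPLICIT CONSTANTS}
\label{app:explicit}

Lemmas~\ref{lem:compare} and~\ref{lem:pair} are used unchanged. Only the union bound over coordinates is replaced.

\subsection{From one point to all points}

\begin{lemma}[Volume comparison]
\label{lem:volume}
Let $\Phi$ be a random multilinear form on a product of at most four real normed spaces of total dimension $D<\infty$, and let $\mathcal K$ be the product of their closed unit balls. For every $s>0$,
\[
 \Pr\Big\{\max_{u\in\mathcal K}|\Phi(u)|>2s\Big\}
 \le16^D\sup_{u\in\mathcal K}\Pr\{|\Phi(u)|>s\}.
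\]
\end{lemma}

\begin{proof}
Consider an outcome for which the maximum $\mu$ exceeds $2s$, and let $u^*$ attain it. The set $\frac{15}{16}u^*+\frac1{16}\mathcal K$ lies in $\mathcal K$ by convexity and fills a fraction $16^{-D}$ of its volume. If $u$ is in this set, each argument of $u$ is within distance $1/8$ of the corresponding argument of $u^*$. Changing the arguments one at a time shows that $|\Phi(u)|\ge\mu-4\mu/8>s$. So, for $u$ drawn uniformly from $\mathcal K$ independently of $\Phi$, we have $\Pr\{|\Phi(u)|>s\}\ge16^{-D}\Pr\{\mu>2s\}$. Conditioning on $u$ bounds the left side by the stated supremum.
\end{proof}

\subsection{Low-rank differences}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $\epsilon=\sqrt{200k/n}$ and $\tau=2\epsilon\MX$. The condition on $n$ gives $\epsilon\le1/(6\chi_X\sqrt L)$, so $\epsilon\le1/\sqrt L$ and $\tau\le\mX/(3\sqrt L)$. Fix a nonrandom $b\in\mathcal M_m(p)$ attaining $A_m(p)$, and let $a=e-b$.

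\textit{Step 1: factorization.} With $h=\min\{m,N,p\}$, consider the pairs
\[
 U\in\R^{N\times2h},\quad\|U\|_\Fr\le1,
 \qquad
 V\in\R^{p\times2h},\quad\|V\|_\op\le1.
\]
Each product $UV^\top$ has Frobenius norm at most one. Conversely, every $N\times p$ matrix of rank at most $2h$ and Frobenius norm one is such a product: take its singular value decomposition, absorb the singular values into $U$, and pad with zero columns. By \eqref{eq:dimension}, a pair has $2h(N+p)\le4d_m(p)$ coordinates.

\textit{Step 2: uniformity.} Reading matrices as vectors in $\R^L$, define
\[
 \Phi_1(U,V)=W\Big(\frac a{\|a\|_1},\,UV^\top\Big),
 \qquad
 \Phi_2(\tilde U,\tilde V,U,V)=W\Big(\frac{\tilde U\tilde V^\top}{\sqrt L},\,UV^\top\Big).
\]
These forms are multilinear in at most $8d_m(p)$ coordinates. On the pairs of Step~1, the first argument of $W$ has $\ell_1$ norm at most one and the second has $\ell_2$ norm at most one. By Lemmas~\ref{lem:pair} and~\ref{lem:volume}, both $|\Phi_1|$ and $|\Phi_2|$ are at most $\tau$ on all such pairs, except with probability at most
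\[
 2\cdot16^{8d_m(p)}\cdot2\exp(-25k)\le4(\delta/4)^{25}\le\delta.
\]
Here we used $8\log16<25$.

\textit{Step 3: conclusion.} For any minimizer, $\Delta=\widehat b_p-b$ has rank at most $2h$. If $\Delta\ne0$, write $\Delta/\|\Delta\|_2=UV^\top$ as in Step~1. On the event of Step~2, the bounds on $\Phi_1(U,V)$ and $\Phi_2(U,V,U,V)$ are exactly \eqref{eq:two-values}, which also holds if $\Delta=0$. Lemma~\ref{lem:compare} and $\tau^2=800\MX^2k/n$ now give \eqref{eq:explicit}. For the last assertion, replace $\delta$ by $\delta/|\mathcal P_L|$, note that then $k\le k_p$, and take a union bound over $p\in\mathcal P_L$.
\end{proof}

\begin{remark}[Existence of minimizers]
On the event used in either proof, every $v\in\mathcal M_m(p)$ satisfies $n^{-1}\sum_t(v^\top x_t)^2=\|v\|_\Gamma^2+W(v,v)\ge\frac23\mX\|v\|_2^2$. The training loss is therefore coercive on the closed set $\mathcal M_m(p)$, and the minimum in \eqref{eq:fit} is attained.
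\end{remark}

\subsection{The optimal filter}

The remaining statement serves only to interpret $C_2$. Neither theorem depends on it.

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
The entries of $w_t$ are distinct observations, so \eqref{eq:spectral} gives $\mX\|e-b^\circ\|_2^2\le R_0\le\E X_{t+H}^2\le\MX$. The first claim follows by Cauchy--Schwarz.

For the second, we use the steady-state Kalman predictor \citep[Chapter~4]{anderson1979}. Under \eqref{eq:ssm} there is a gain $K$ such that $F=A-KC$ has spectral radius less than one and the orthogonal projection of $X_{t+H}$ onto the closed span of $\{X_s:s\le t\}$ is $\sum_{\ell\ge0}\beta_\ell X_{t-\ell}$, where $\beta_\ell=CA^{H-1}F^\ell K$. The powers of $A$ are bounded, so $|\beta_\ell|\le\kappa\rho^\ell$ with $\kappa<\infty$ and $0<\rho<1$ depending only on the model.

Let $b'=(\beta_0,\ldots,\beta_{L-1})^\top$. Projecting further onto the span of the window shows that $(b^\circ-b')^\top x_t$ is the projection of $\sum_{\ell\ge L}\beta_\ell X_{t-\ell}$. A projection does not increase variance, so \eqref{eq:spectral} yields
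\[
 \|b^\circ-b'\|_1^2\le L\|b^\circ-b'\|_2^2
 \le\frac{\chi_X\kappa^2L\rho^{2L}}{1-\rho^2}
 \le\frac{\chi_X\kappa^2}{(1-\rho^2)^2}.
\]
The last step uses $L\rho^{2L}\le\sum_{\ell<L}\rho^{2\ell}$. Since $\|b'\|_1\le\kappa/(1-\rho)$, we conclude that $\nu\le1+\kappa(1+\sqrt{\chi_X})/(1-\rho)$ for all $H$ and $L$.
\end{proof}

\end{document}
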